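\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\fa}{\mathit{fa}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\rk}{\mathrm{rank}\,}
\newcommand{\codim}{\mathrm{codim}\,}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{The Size of Nominal C-Terms with Prescribed Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nominal C-Terms with Prescribed Symmetries}
\authorrunning{}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Modulo commutativity, a nominal term can be fixed by permutations that move its free atoms. We ask how large a ground term must be when the group of these permutations is prescribed. The groups that occur are the $2$-groups, and on $n$ atoms the worst case requires size $2^{\Theta(n)}$, whether or not equal subterms are shared. With sharing, abelian groups need only polynomial size, while the worst case for nilpotency class two is $2^{n/8+o(n)}$. We also give solvable problems, made of two fixpoint equations and one fixpoint disequation in a single variable, whose ground solutions all have size $2^{\Omega(n)}$. With only one equation, quadratic size suffices. The lower bounds persist when associative-commutative symbols are added.
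\end{abstract}

\section{Introduction}

Nominal unification~\cite{UPG} solves equations between terms with binders. Ayala-Rinc\'on, de Carvalho-Segundo, Fern\'andez and Nantes-Sobrinho~\cite{CUnif} extended it to commutative symbols. Their algorithm stops at \emph{fixpoint equations} $\pi.X\approx_? X$, where $\pi$ is a permutation of atoms. They solve such an equation by means of \emph{pseudo-cycles}, which yield solutions from the cycles of $\pi$ whose length is a power of two. For $\pi=(a\,b\,c\,d)$ and a commutative symbol $*$, one solution is $(a*c)*(b*d)$.

This term has more symmetry than was asked for, since $(a\,c)$ fixes it too. The unwanted symmetry can be removed at the price of a larger term:
\begin{equation}\label{eq:cyclic}
(\pair ab*\pair cd)*(\pair bc*\pair da).
\end{equation}
This paper determines how high that price can be. \emph{Given a group $G$ of permutations of $n$ atoms, how large is the smallest term whose symmetries are exactly those in $G$?} The question arises whenever fixpoint equations are combined with a disequation $\rho.X\not\approx_? X$. For instance, a solution of such a problem is a counterexample to the claim that the equations entail $\rho.X\approx X$.

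\medskip\noindent\textbf{Contributions:}
A short argument shows that $G$ is the symmetry group of a ground term if and only if it is a $2$-group. Hence the solvability of fixpoint equations and disequations can be decided in polynomial time. Our main results concern size. The \emph{shared size} of a term is the number of its distinct subterms, with bound atoms written as de Bruijn indices.
\begin{itemize}
\item Every $2$-group on $n$ atoms is realised by a term of size $O(n^32^{n/2})$. Every abelian one is realised in shared size $O(n^5)$.
\item For $2$-groups of nilpotency class at most two, the worst-case shared size is $2^{n/8+o(n)}$. The lower bound is attained by groups whose orbits have at most four atoms.
\item There are solvable problems $\{\pi_1.X\approx_?X,\ \pi_2.X\approx_?X,\ \rho.X\not\approx_?X\}$ on at most $n$ atoms whose ground solutions all have shared size $2^{\Omega(n)}$. Two equations are needed for this: a solvable problem with one fixpoint equation and any number of fixpoint disequations has a solution of size $O(n^2)$.
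\end{itemize}
The upper bounds use only atoms, the unit, pairs and one commutative symbol. The lower bounds allow binders and any number of free, commutative and associative-commutative (AC) symbols. They concern ground terms, and do not apply to representations that keep permutations suspended (Remark~\ref{rem:susp}).

\medskip\noindent\textbf{Related work:}
Solutions of fixpoint equations are enumerated in~\cite{Fix}. Later work treats these equations as primitive constraints~\cite{LMCS,CFN}. Membership in the group that they generate is used in the calculus of~\cite{CFN}, and for discarding redundant equations in~\cite{Letrec}. We know of no earlier bounds on the least size of a term with a prescribed group. That binary trees have $2$-groups of automorphisms is classical, and the binary trees with distinct leaf labels that are fixed by a given permutation are counted in~\cite{BKM}.

The closest techniques come from symmetric computation. Our construction for parity conditions is the one used for Cai--F\"urer--Immerman graphs in~\cite{DRR}, and the induction in Lemma~\ref{lem:support} is a support argument in the tradition of~\cite{BGS}. He and Rossman~\cite{HR} bound the size of invariant formulas by following stabilisers through subformulas. Their bounds are quasipolynomial when depth is unrestricted. Pago~\cite{Pago} relates symmetric hereditarily finite sets to XOR-circuits. The idea that commutators force a subgroup of small index to contain many central elements appears in the recent separations of choiceless logics from polynomial time~\cite{OpenAI,Sheshadri}, and~\cite{Sheshadri} also obtains stretched exponential size bounds. The groups there must come from input structures, a restriction that we do not face. We use this freedom to obtain an exponent linear in the number of atoms, with a matching upper bound in class two.

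Our groups are subgroups of a power of the dihedral group of order eight. Neumann~\cite{Neumann} used these powers to exhibit quotients of exponential permutation degree. Our estimate for random graphs is related to the cut-rank estimate of~\cite{LLO}, but has to treat many cuts simultaneously.

\medskip\noindent\textbf{Organisation:}
Section~\ref{sec:background} fixes the notation. Section~\ref{sec:upper} constructs terms with a given group. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusions} lists what remains open.

\section{Background}\label{sec:background}

\emph{Ground nominal terms}, or simply \emph{terms}, are given by
\[
s,t ::= \langle\rangle \mid a \mid [a]t \mid \pair st \mid f\,t \mid s*t ,
\]
where $a$ is an atom, $f$ a free symbol and $*$ a commutative symbol. We assume that there is at least one commutative symbol. We write $\approx$ for equality modulo $\alpha$-conversion and commutativity, and $\fa(t)$ for the set of free atoms of $t$. Permutations move finitely many atoms and act on the left. A \emph{list} is a nest of pairs ending in $\langle\rangle$. Logarithms are binary.

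It is convenient to replace equivalence classes of terms by trees.

\begin{definition}[Trees and their sizes]
A \emph{tree} is an atom, or a label with a finite sequence of trees (an \emph{ordered} node), or a label with a finite multiset of trees (an \emph{unordered} node). Permutations act on atoms and leave labels unchanged. The \emph{size} $|t|$ is the number of nodes of $t$. The \emph{shared size} $\|t\|\le|t|$ is the number of its distinct subtrees.
\end{definition}

To turn a term into a tree, replace bound atoms by de Bruijn indices, regarded as labels without children. Commutative symbols become unordered nodes with two children, and all other constructors become ordered nodes. Two terms are equivalent exactly when their trees are equal. The translation commutes with permutations, and the atoms of the tree are the free atoms of the term. We therefore identify a term with its tree. Flattening does the same for terms with AC symbols, giving unordered nodes with any number of children. Our lower bounds are proved for arbitrary trees, so they cover this case.

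For a group $H$ of permutations, $H_t$ is the stabiliser of $t$ in $H$. If a set $O$ of atoms is $H$-invariant, $H^O$ is the group induced on $O$. Note that $\pi\cdot t$ depends only on the restriction of $\pi$ to $\fa(t)$. A permutation that fixes $t$ permutes its subtrees, and in particular maps $\fa(t)$ onto itself.

\begin{definition}[Realisation]
The \emph{symmetry group} $\Aut(t)$ of a term $t$ is its stabiliser in $\Sym(\fa(t))$. The term \emph{realises} $G\le\Sym(\Omega)$ if $\fa(t)=\Omega$ and $\Aut(t)=G$.
\end{definition}

\begin{example}\label{ex:cycle}
The term $(a*c)*(b*d)$ realises a dihedral group of order eight. The term~\eqref{eq:cyclic} realises the cyclic group generated by $(a\,b\,c\,d)$.
\end{example}

We use the following elementary facts. A subgroup of a finite $2$-group is joined to the whole group by a chain of subgroups, each of index two in the next. A $2$-group on $n$ points has order at most $2^n$, and its elements have order at most $n$. A \emph{character} is a homomorphism to $\mathbb C^\times$. The image of a character of such a group is cyclic, so its kernel has index at most $n$. A character of a subgroup of a finite abelian group extends to the whole group. Finally, $H$ has \emph{class at most two} if its commutator subgroup $H'$ is central, and then $[x,y]$ is multiplicative in each argument.

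Two deeper results will each be used once.

\begin{theorem}[Kov\'acs and Praeger~\cite{KP}]\label{thm:KP}
If $H$ is a $2$-group of permutations of $n$ points, then $|H/H'|\le2^{n/2}$.
\end{theorem}

\begin{theorem}[Bourgain and Varj\'u~\cite{BV}]\label{thm:BV}
Let $\Sigma\subset SL_d(\mathbb Z)$ be a finite symmetric set that generates a Zariski dense subgroup. There is $\varepsilon>0$ such that, for every $q$, the Cayley graph of $\langle\Sigma\rangle$ modulo $q$ with respect to $\Sigma$ has the following property: at least $\varepsilon|Y|$ edges leave each set $Y$ containing at most half of the vertices.
\end{theorem}

\section{Construction of terms with prescribed symmetries}\label{sec:upper}

The basic operation extends the construction of unitary pseudo-cycles in~\cite{CUnif} from cyclic groups to all $2$-groups.

\begin{lemma}[Symmetrisation]\label{lem:sym}
Let $K\le L$ be finite $2$-groups of permutations, and let $u$ be a term fixed by $K$. There is a term $u^L$, fixed by $L$, such that:
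\begin{enumerate}
\item if $L\le H$ and $H_u\le L$, then the stabiliser of $u^L$ in $H$ is $L$;
\item $|u^L|+1=[L:K]\,(|u|+1)$ and $\fa(u^L)=L\cdot\fa(u)$;
\item every subterm of $u^L$ is an $L$-translate either of a subterm of $u$ or of one of $\log[L:K]$ further terms, each fixed by $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a chain $K=K_0<\dots<K_r=L$ with steps of index two, and choose $g_i\in K_i\setminus K_{i-1}$. Put
\[
u_0=u,\qquad u_i=u_{i-1}*(g_i\cdot u_{i-1}),\qquad u^L=u_r .
\]
Suppose that $K_{i-1}$ fixes $u_{i-1}$. Being normal in $K_i$, it also fixes $g_i\cdot u_{i-1}$. Since $g_i^2\in K_{i-1}$, the element $g_i$ exchanges these two terms. So $K_i$ fixes $u_i$. Items 2 and 3 follow by induction.

The subterms at depth $r$ of $u_r$ are $L$-translates of $u$, and $u$ is one of them. Thus if $h\in H$ fixes $u_r$, then $h\cdot u=g\cdot u$ for some $g\in L$. Under the hypothesis of item 1 this gives $h\in gH_u\subseteq L$.\qed
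\end{proof}

\begin{example}
(Continuing Example~\ref{ex:cycle}) Let $K=1$ and $L=\langle(a\,b\,c\,d)\rangle$. The two terms of that example are $a^L$ and $\pair ab^L$.
\end{example}

\begin{proposition}[Realisable groups]\label{prop:real}
Let $|\Omega|=n$. A group $G\le\Sym(\Omega)$ is realised by a term if and only if it is a $2$-group. In that case it is realised in size $O(n|G|)$, and also in size $O(n^32^{n/2})$.
\end{proposition}

\begin{proof}
Unordered nodes of terms have two children, so a permutation of odd order that fixes a term fixes each child. By induction it fixes every free atom. Hence $\Aut(t)$ is a $2$-group. Conversely, let $G$ be a $2$-group and $\ell$ a list of the atoms of $\Omega$. Then $\ell^G$ realises $G$ and has size $O(n|G|)$.

For the last bound, consider an orbit with more than one point. A point stabiliser has index two in some larger subgroup of $G$, so the orbit has a $G$-invariant partition into two-element sets. Let $\{a_j,b_j\}$, for $1\le j\le p\le n/2$, be the sets obtained from all these orbits. Let $E\cong\F_2^p$ be generated by the swappings $(a_j\,b_j)$. The kernel of the action of $G$ on the $p$ sets is $G\cap E$, so $[G:G\cap E]\le2^{n/2}$.

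For nonempty $I\subseteq\{1,\dots,p\}$, let $E(I)$ consist of the elements of $E$ that use an even number of swappings indexed by $I$. We define a term $u_I$ whose stabiliser in $E$ is $E(I)$. Put $u_{\{j\}}=a_j$. Split a larger $I$ into parts $I_1,I_2$ as evenly as possible, and put $u_I=\pair{u_{I_1}}{u_{I_2}}^{E(I)}$. Here $E(I_1)\cap E(I_2)$ has index two in $E(I)$. Lemma~\ref{lem:sym} gives the required stabiliser, and $|u_I|+1\le2\cdot4^{\lceil\log|I|\rceil}=O(n^2)$.

The subspace $G\cap E$ of $E$ is an intersection of at most $p$ hyperplanes $E(I)$. Let $u$ list the corresponding terms $u_I$, all the terms $a_j*b_j$, and the remaining atoms of $\Omega$. Then $u$ realises $G\cap E$ in size $O(n^3)$, and $u^G$ realises $G$ in size $O(n^32^{n/2})$.\qed
\end{proof}

\subsection{Fixpoint problems with disequations}

\begin{definition}[Mixed problem]
A \emph{mixed problem} is a finite set of equations $\pi_i.X\approx_?X$, disequations $\rho_j.X\not\approx_?X$ and freshness constraints $a\#_?X$ in one variable $X$. A \emph{solution} is a ground term that is fixed by every $\pi_i$ and by no $\rho_j$, and in which none of the atoms declared fresh occurs free.
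\end{definition}

Constraints of these forms on different variables are independent, so nothing is lost by having one variable.

\begin{proposition}[Solvability]\label{prop:solv}
Let $\mathcal P$ be a mixed problem that mentions a set $\Omega_0$ of $n$ atoms, and let $G$ be generated by the $\pi_i$. Let $\Omega$ be the union of the $G$-orbits $O\subseteq\Omega_0$ such that $G^O$ is a $2$-group and no atom of $O$ is declared fresh. Then $\mathcal P$ is solvable if and only if no $\rho_j$ agrees on $\Omega$ with an element of $G$. In that case every term realising $G^\Omega$ is a solution.

Consequently solvability is decidable in polynomial time, and a solvable problem with at most one equation has a solution of size $O(n^2)$.
\end{proposition}

\begin{proof}
Let $t$ satisfy the equations and freshness constraints. Then $\fa(t)$ is $G$-invariant, and $G$ induces on it a subgroup of the $2$-group $\Aut(t)$. Hence $\fa(t)\cap\Omega_0\subseteq\Omega$. If $\rho_j$ agrees on $\Omega$ with some $g\in G$, the two agree on $\fa(t)$, so $\rho_j$ fixes $t$.

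Conversely, $G^\Omega$ embeds in a product of $2$-groups, so some term realises it. The permutations fixing such a term are exactly those that agree on $\Omega$ with an element of $G$. This proves the criterion.

Orders of permutation groups and membership in them can be computed in polynomial time~\cite{FHL}. With at most one equation, $G^\Omega$ is a cyclic $2$-group. Its order is then at most $n$, and Proposition~\ref{prop:real} applies.\qed
\end{proof}

\begin{example}
Each of $(a\,b).X\approx_?X$ and $(b\,c).X\approx_?X$ has a solution in which $b$ is free. Together they generate a group of order six, so $a,b,c$ are fresh for every common solution. Adding $(a\,d).X\not\approx_?X$ and $d\#_?X$ gives an unsolvable problem.
\end{example}

\subsection{Groups of class at most two}

With sharing, the cost of a construction is governed by the largest index of a subgroup through which it passes. The next lemma makes this precise.

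\begin{lemma}[Sweeping]\label{lem:sweep}
Let $H\le\Sym(\Omega)$ be a $2$-group, where $|\Omega|=n$. Let $N_1,\dots,N_r$ be the kernels of its actions on invariant subsets $O_1,\dots,O_r$ of $\Omega$, and suppose that each has index at most $q$. Let $H=L_0,L_1,\dots,L_p$, with $p\ge1$, be subgroups of index at most $\beta$ in $H$. Suppose that for each $i\ge1$ there is $j$ with $L_{i-1}\cap N_j\le L_i$. Then there is a term $t$ with $\fa(t)\subseteq\Omega$, $H_t=L_p$ and $\|t\|=O(pn\beta q)$.
\end{lemma}

\begin{proof}
Let $\ell_j$ list the atoms of $O_j$. Put $t_0=\langle\rangle$ and $t_i=\pair{t_{i-1}}{\ell_j}^{L_i}$, with $j$ as in the hypothesis. Inductively, the stabiliser of the pair in $H$ is $L_{i-1}\cap N_j$, so that of $t_i$ is $L_i$.

By item 3 of Lemma~\ref{lem:sym}, step $i$ introduces $O(n)$ new $H$-orbits of subterms. Their representatives are the subterms of $\ell_j$, the pair, and at most $n$ further terms. All of these are fixed by $L_{i-1}\cap N_j$, so each orbit has at most $\beta q$ elements. Take $t=t_p$.\qed
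\end{proof}

\begin{theorem}[Upper bounds with sharing]\label{thm:upper}
Let $G$ be a $2$-group on a set $\Omega$ of $n$ atoms. If $G$ is abelian, it is realised in shared size $O(n^5)$. If $G$ has class at most two, it is realised in shared size $2^{n/8+O(\log^2n)}$.
\end{theorem}

\begin{proof}
Let $O_1,\dots,O_r$ be the orbits of $G$. Put $G_j=G^{O_j}$, $D=G_1\times\dots\times G_r$ and $q=\max_j|G_j|$. Then $G\le D\le\Sym(\Omega)$, and $D$ has class at most two.

\smallskip\noindent\emph{Step 1: the factors are small.}
If $G$ is abelian, each $G_j$ is regular and $q\le n$. In general let $T=G_j$, and let $T_a$ be a point stabiliser. The centre $Z(T)$ is semiregular, so $|Z(T)|\le n$ and $T_a\cap Z(T)=1$. Since commutators are central, $T_a$ is abelian. Write $T=\langle T_a,x_1,\dots,x_l\rangle$ with $l\le\log n$. The homomorphism $T_a\to Z(T)^l$ given by $g\mapsto([g,x_i])_i$ has a central kernel, so it is injective. Thus $q\le n^{1+\log n}$.

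\smallskip\noindent\emph{Step 2: reduction to index two.}
The list of the terms $\ell_j^{G_j}$, where $\ell_j$ lists $O_j$, realises $D$ in size $O(nq)$. Take a chain $G=D_0<\dots<D_s=D$ with steps of index two, so that $s\le n$. For each $i\ge1$, append to the list a term over $\Omega$ whose stabiliser in $D_i$ is $D_{i-1}$. The resulting list realises $G$.

So let $H\le D$ and let $\chi:H\to\{\pm1\}$ be a character. We construct subgroups $H=L_0,\dots,L_{2r}=\ker\chi$ as in Lemma~\ref{lem:sweep}, with $\beta=n2^{n/8}$ in general and $\beta=n$ in the abelian case. The total shared size will then be $O(n^3\beta q)$, which gives both bounds.

\smallskip\noindent\emph{Step 3: commutator forms.}
Put $C=H\cap D'$. Extend $\chi|_C$ to a character of the abelian group $D'=G_1'\times\dots\times G_r'$. Write the extension as $\lambda_1\cdots\lambda_r$, where $\lambda_j$ depends only on the $j$th component. For $0\le i\le r$ put
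\[
\mu_i=\lambda_1\cdots\lambda_i,\qquad b_i(x,y)=\mu_i([x,y])\quad(x,y\in H).
\]
The form $b_i$ is multiplicative in each argument, and $b_i(x,x)=1$. It depends only on the restrictions of $x$ and $y$ to $\Omega_i=O_1\cup\dots\cup O_i$. Moreover $\mu_r([x,y])=\chi([x,y])=1$, so
\[
b_i(x,y)=(\lambda_{i+1}\cdots\lambda_r)([x,y])^{-1}.
\]
Hence $b_i$ also depends only on the restrictions to $\Omega\setminus\Omega_i$.

One of these two sets has at most $n/2$ atoms. The quotient of $H$ by the radical $R_i$ of $b_i$ is an abelian quotient of the group induced on that set. By Theorem~\ref{thm:KP}, $[H:R_i]\le2^{n/4}$. If $W$ is maximal among the subgroups on which $b_i$ is trivial, then $W$ contains $R_i$ and equals its own orthogonal complement. Therefore
\begin{equation}\label{eq:iso}
[H:W]=[H:R_i]^{1/2}\le2^{n/8}.
\end{equation}

\smallskip\noindent\emph{Step 4: the first $r$ subgroups.}
We choose $L_i$ so that $\mu_i$ is trivial on $L_i\cap C$. This holds for $L_0=H$. Given $L_{i-1}$, let $U=L_{i-1}\cap N_i$. Since $U$ acts trivially on $O_i$, the character $\mu_i=\mu_{i-1}\lambda_i$ is trivial on $U\cap C$. As $U'\le U\cap C$, the form $b_i$ is trivial on $U$. Enlarge $U$ to a subgroup $W$ that is maximal with this property. It contains the central subgroup $C$.

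The rule $uc\mapsto\mu_i(c)$, for $u\in U$ and $c\in C$, defines a character of $UC$. This character is trivial on $W'\le C$, so it extends to a character $\varphi_i$ of $W$. Put $L_i=\ker\varphi_i$. Then $U\le L_i$, the character $\mu_i$ is trivial on $L_i\cap C$, and $[H:L_i]\le n2^{n/8}$ by~\eqref{eq:iso}. In the abelian case $W=H$ and the index is at most $n$.

\smallskip\noindent\emph{Step 5: the last $r$ subgroups.}
Since $b_r$ is trivial, $\varphi_r$ is a character of all of $H$. It agrees with $\chi$ on $C$. Thus $\chi\varphi_r^{-1}$ is a character of $H/C$, which embeds in the abelian group $D/D'$. Extend it to a character $\nu_1\cdots\nu_r$ of $D$, with $\nu_j$ a character of $G_j$. Let $L_{r+i}$ be the kernel of $\varphi_r\nu_1\cdots\nu_i$ on $H$. It has index at most $n$ and contains $L_{r+i-1}\cap N_i$. Finally, $L_{2r}=\ker\chi$.\qed
\end{proof}

\section{Groups that require exponential terms}\label{sec:lower}

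We associate a group with each graph, and show that a small tree fixed by this group must have an additional symmetry.

\subsection{The group of a graph}

Let $\Gamma$ be a simple graph on $m\ge3$ vertices, with adjacency matrix $A$ over $\F_2$. Let $V=\F_2^m$, with basis vectors $e_v$ indexed by the vertices. Take $4m$ atoms $(v,i,j)$, where $v$ is a vertex and $i,j\in\F_2$. For $x,z\in V$ define
\[
g_{x,z}(v,i,j)=\bigl(v,\ i+x_v,\ j+(Ax)_v\,i+z_v\bigr).
\]
With $\odot$ denoting the coordinatewise product, substitution gives
\begin{equation}\label{eq:mult}
g_{x,z}\,g_{y,z'}=g_{x+y,\ z+z'+(Ax)\odot y}.
\end{equation}
These permutations form a $2$-group $H_\Gamma$. Its subgroup $Z=\{g_{0,z}\mid z\in V\}$ is central, and $g_{x,z}\mapsto x$ identifies $H_\Gamma/Z$ with $V$. In particular $H_\Gamma$ has class at most two. We write $\zeta_v=g_{0,e_v}$, and $\overline K$ for the image in $V$ of a subgroup $K\le H_\Gamma$.

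Let $Q(x)=\sum x_ux_v$, where the sum runs over the edges $\{u,v\}$ of $\Gamma$. Since $Q(x+y)=Q(x)+Q(y)+y^{T}Ax$, equation~\eqref{eq:mult} shows that
\[
g_{x,z}\longmapsto Q(x)+\sum_vz_v
\]
is a homomorphism $H_\Gamma\to\F_2$. Let $G_\Gamma$ be its kernel. Then $\overline{G_\Gamma}=V$. The group $G_\Gamma$ contains every product $\zeta_u\zeta_v$, but no $\zeta_v$.

\begin{example}
Write $a_v,b_v,c_v,d_v$ for the atoms $(v,0,0)$, $(v,0,1)$, $(v,1,0)$, $(v,1,1)$. Then
\[
g_{e_v,0}=(a_v\,c_v)(b_v\,d_v)\prod_{u\text{ adjacent to }v}(c_u\,d_u),\qquad \zeta_v=(a_v\,b_v)(c_v\,d_v).
\]
For an edge $\{u,v\}$, the commutator of $g_{e_u,0}$ and $g_{e_v,0}$ is $\zeta_u\zeta_v$. So if $\Gamma$ is connected, the $m$ permutations $g_{e_v,0}$ generate $G_\Gamma$.
\end{example}

For a vector $s$ indexed by the vertices, with entries in a field of characteristic two, define the symmetric matrix
\[
M_s=\bigl(A_{uv}(s_u+s_v)\bigr)_{u,v}.
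\]
It depends linearly on $s$. For $s\in V$ it is the adjacency matrix of the edges \emph{cut} by $s$, that is, those with $s_u\ne s_v$. By~\eqref{eq:mult}, the commutator of $g_{x,z}$ and $g_{y,z'}$ is $g_{0,c}$, where $c=(Ax)\odot y+(Ay)\odot x$. For $s\in V$ we get
\begin{equation}\label{eq:comm}
s^{T}c=x^{T}M_s\,y .
\end{equation}

A subspace $W$ is \emph{isotropic} for a matrix $M$ if $x^TMy=0$ for all $x,y\in W$. In a basis adapted to $W$, such a matrix vanishes outside $\codim W$ rows and $\codim W$ columns. Hence
\begin{equation}\label{eq:rank}
\rk M\le2\,\codim W .
\end{equation}

\begin{definition}[Width]
A subspace $S\le V$ partitions the vertices into \emph{classes}: $u$ and $v$ lie in the same class if $s_u=s_v$ for all $s\in S$. It is \emph{balanced} if each class has at most $m/2$ vertices. The \emph{width} $w(\Gamma)$ is the least codimension of a subspace $W\le V$ that, for some balanced $S$, is isotropic for every $M_s$ with $s\in S$.
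\end{definition}

\begin{lemma}[Forced symmetries]\label{lem:support}
Let $K\le H_\Gamma$ and let $\delta$ be the codimension of $\overline K$ in $V$. If $K$ fixes a tree $t$ with $\|t\|<2^{w(\Gamma)-\delta}$, then $\zeta_v$ fixes $t$ for more than $m/2$ vertices $v$.
\end{lemma}

\begin{proof}
We prove the conclusion for every subtree $t'$ of $t$, by induction. An atom is moved by at most one $\zeta_v$, and $m-1>m/2$.

Suppose that $t'$ is not an atom. Let $S$ be the orthogonal complement of the subspace $\{z\in V\mid g_{0,z}\cdot t'=t'\}$. Two vertices $u,v$ lie in the same class of $S$ exactly when $\zeta_u\zeta_v$ fixes $t'$.

The group $K$ permutes the subtrees of $t$, so $[K:K_{t'}]\le\|t\|$. Therefore $W=\overline{K_{t'}}$ has codimension at most $\delta+\log\|t\|<w(\Gamma)$. Commutators of elements of $K_{t'}$ fix $t'$. By~\eqref{eq:comm}, $W$ is thus isotropic for every $M_s$ with $s\in S$. It follows that $S$ is not balanced, so it has a class $Y$ with $|Y|>m/2$.

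We claim that $\zeta_v$ fixes $t'$ for every $v\in Y$. Let $t''$ be a child of $t'$. By induction, and because $|Y|>m/2$, there is $u\in Y$ such that $\zeta_u$ fixes $t''$. Then
\[
\zeta_v\cdot t''=\zeta_v\zeta_u\cdot t'',
\]
and $\zeta_v\zeta_u$ fixes $t'$. If the root of $t'$ is ordered, this gives $\zeta_v\cdot t''=t''$. If it is unordered, $\zeta_v\cdot t''$ is a child of $t'$ with the same multiplicity as $t''$. Since this holds for every child, $\zeta_v$ fixes $t'$ in both cases.\qed
\end{proof}

\subsection{The exponent in class two}

To match Theorem~\ref{thm:upper} we need graphs of width close to $m/2$. Below, $M[I,J]$ is the submatrix with rows $I$ and columns $J$, and $Y^c$ is the complement of a set $Y$ of vertices.

\begin{lemma}[Graphs of large width]\label{lem:random}
Let $m\ge3$ and $\tau=\lceil\sqrt{2m\log m}\,\rceil$. Some graph $\Gamma$ on $m$ vertices has $w(\Gamma)\ge m/2-2\tau$.
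\end{lemma}

\begin{proof}
Fix a field $F$ of characteristic two with $m^2\le|F|<2m^2$. Given $\xi\in F^m$, call a pair $\{u,v\}$ \emph{split} if $\xi_u\ne\xi_v$. Choose $\Gamma$ uniformly at random and consider two events.
\begin{enumerate}
\item[(a)] For some $Y$ with $|Y|\le m/2$, the matrix $A[Y^c,Y]$ has rank at most $|Y|-\tau$.
\item[(b)] For some $\xi\in F^m$ and some set $T$ containing at least $2\tau^2$ split pairs, the matrix $M_\xi[I,I]$ with $I=T^c$ is invertible and
\[
M_\xi[T,T]=M_\xi[T,I]\,M_\xi[I,I]^{-1}M_\xi[I,T].
\]
The right-hand side is read as zero if $I$ is empty.
\end{enumerate}

In case (a), some $\tau$ columns lie in the span of the other columns. There are at most $4^m$ choices of $Y$ and of these columns. Given the other columns, each of the $\tau$ independently lies in their span with probability at most $2^{|Y|-\tau-|Y^c|}\le2^{-\tau}$. So (a) has probability at most $4^m2^{-\tau^2}\le(2/m)^{2m}$.

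In case (b), fix $\xi$, $T$ and all entries of $A$ outside $T\times T$. The displayed equation then determines $A_{uv}$ for each split pair in $T$. So (b) has probability at most $|F|^m2^m2^{-2\tau^2}\le(2/m)^{2m}$.

Both bounds are below $1/2$, so we can fix a graph for which neither event occurs.

\smallskip
Let $S$ be balanced, and let $W$ be isotropic for all $M_s$ with $s\in S$. A uniformly random vector in the $F$-span of $S$ takes equal values at two given vertices from different classes with probability $1/|F|$. There are fewer than $m^2$ pairs of vertices, so this span contains a vector $\xi$ whose level sets are exactly the classes of $S$. By linearity, the $F$-span of $W$ is isotropic for $M_\xi$. Let $N=\ker M_\xi$ and $k=\dim N$. By~\eqref{eq:rank}, it suffices to show that $k<4\tau$.

Suppose that $k\ge4\tau$. Regard each vertex as a coordinate functional on $N$. These functionals span the dual of $N$, and we call a set of vertices a \emph{basis} if it gives a basis of the dual. We claim that some basis contains at least $2\tau^2$ split pairs.

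Start with any basis. If it meets every class in fewer than $\tau$ vertices, it has at least $k(k-\tau)/2\ge6\tau^2$ split pairs. Otherwise some class $Y$ contains $\tau$ independent vertices. A vector of $N$ that vanishes outside $Y$ restricts to a vector in the kernel of $M_\xi[Y^c,Y]$. This matrix is obtained from $A[Y^c,Y]$ by multiplying rows by nonzero scalars. As (a) fails and rank is unchanged by field extension, that kernel has dimension less than $\tau$. So the vertices of $Y^c$ span a space of dimension greater than $k-\tau\ge3\tau$. We can therefore add $2\tau$ of them to our $\tau$ vertices of $Y$ while keeping independence. Extending this set to a basis proves the claim.

Let $T$ be such a basis and $I=T^c$. No nonzero vector of $N$ vanishes on $T$, so the columns of $M_\xi$ indexed by $I$ are independent. Their number is $m-k=\rk M_\xi$, so they form a column basis. By symmetry, the rows indexed by $I$ form a row basis. Hence $M_\xi[I,I]$ is invertible and has the same rank as $M_\xi$, and its Schur complement is zero. This is event (b), a contradiction.\qed
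\end{proof}

\begin{theorem}[Lower bound in class two]\label{thm:lower}
For every $n\ge12$ there are a $2$-group $G$ on $n$ atoms and a permutation $\rho\notin G$ of these atoms with the following properties. The group has class at most two and orbits of size at most four. Every tree $t$ that is fixed by $G$ and not by $\rho$ satisfies
\[
\|t\|\ge2^{\,n/8-O(\sqrt{n\log n})}.
\]
\end{theorem}

\begin{proof}
Take $\Gamma$ from Lemma~\ref{lem:random} with $m=\lfloor n/4\rfloor$. Let $G=G_\Gamma$, acting trivially on the remaining atoms, and let $\rho=\zeta_u$ for some vertex $u$. Suppose that $G$ fixes $t$ and $\|t\|<2^{w(\Gamma)}$. By Lemma~\ref{lem:support} with $\delta=0$, some $\zeta_v$ fixes $t$. Since $\zeta_u\zeta_v\in G$, so does $\rho$.\qed
\end{proof}

A term realising $G$ is not fixed by $\rho$. Together with Proposition~\ref{prop:real} and Theorem~\ref{thm:upper}, this answers the question of the introduction.

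\begin{corollary}[Worst-case size]
Over all $2$-groups on $n$ atoms, the worst-case least size of a realising term is $2^{\Theta(n)}$, and so is the worst-case least shared size. Over the $2$-groups of class at most two, the worst-case least shared size is $2^{n/8+o(n)}$.
\end{corollary}

\subsection{Two fixpoint equations}

The group $G_\Gamma$ needs at least $m$ generators, so it corresponds to a problem with many equations. To bring their number down to two, we take for $\Gamma$ a Cayley graph of a $2$-group and combine one element of $G_\Gamma$ with the translations of the graph.

\begin{theorem}[Two equations suffice]\label{thm:two}
There is $c>0$ such that, for all large $n$, there is a solvable mixed problem
\[
\{\pi_1.X\approx_?X,\quad\pi_2.X\approx_?X,\quad\rho.X\not\approx_?X\}
\]
on at most $n$ atoms with the following property. Every tree $t$ fixed by $\pi_1$ and $\pi_2$ but not by $\rho$, and in particular every solution, has $\|t\|\ge2^{cn}$.
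\end{theorem}

\begin{proof}
For $k\ge3$, let $R=R_k\le SL_2(\mathbb Z/2^k\mathbb Z)$ be generated by
\[
\gamma_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad
\gamma_2=\begin{pmatrix}1&0\\2&1\end{pmatrix}.
\]
It lies in the kernel of reduction modulo $2$, so it is a $2$-group. Both generators have order $2^{k-1}$. Put $m=|R|$, and let $\Gamma$ be the connected $4$-regular graph on $R$ with edges $\{v,v\gamma_1\}$ and $\{v,v\gamma_2\}$. Over $\mathbb Z$, the two matrices generate a Zariski dense subgroup of $SL_2$, since its closure contains both groups of unitriangular matrices. Let $\varepsilon$ be the constant of Theorem~\ref{thm:BV}. It does not depend on $k$.

\smallskip\noindent\emph{Step 1: the width is linear.}
Let $S$ be balanced. Applying expansion to each class shows that at least $\varepsilon m/2$ edges join different classes. Each such edge is cut by half of the vectors in $S$, so some $s\in S$ cuts at least $\varepsilon m/4$ edges.

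In the graph of cut edges, choose an induced matching greedily. Degrees are at most four, so each chosen edge eliminates at most $25$ edges, itself included. The matching therefore has at least $\varepsilon m/100$ edges. Its vertices index a permutation submatrix of $M_s$, whence $\rk M_s\ge\varepsilon m/50$. By~\eqref{eq:rank}, $w(\Gamma)\ge\varepsilon m/100$.

\smallskip\noindent\emph{Step 2: the problem.}
For $r\in R$ put $\hat r(v,i,j)=(rv,i,j)$, and let $R$ act linearly on $V$ by $re_v=e_{rv}$. Left translations are automorphisms of $\Gamma$, so $\hat r\,g_{x,z}\,\hat r^{-1}=g_{rx,rz}$ and $\hat R$ normalises $G_\Gamma$. Writing $1$ for the identity of $R$, define
\[
\pi_1=g_{e_1,0}\,\hat\gamma_1,\qquad\pi_2=\hat\gamma_2,\qquad\rho=\zeta_1 .
\]
The group $J=\langle\pi_1,\pi_2\rangle$ lies in the $2$-group $G_\Gamma\hat R$. An element of $G_\Gamma\hat R$ that preserves the first coordinate of every atom belongs to $G_\Gamma$. Hence $\rho\notin J$, and a term realising $J$ solves the problem.

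\smallskip\noindent\emph{Step 3: the subgroup $K=J\cap H_\Gamma$ has a large image in $V$.}
A word in $\pi_1^{\pm1},\pi_2^{\pm1}$, read from left to right, describes a walk in $\Gamma$ starting at $1$. Work modulo $Z$, and write $(x,r)$ for the class of $g_{x,0}\hat r$. Then
\[
(x,r)\,\pi_1=(x+e_r,\ r\gamma_1),\qquad(x,r)\,\pi_2=(x,\ r\gamma_2).
\]
So the value of the word is $(x,r)$, where $r$ is the end of the walk and $x_v$ is the parity of the number of traversals of the edge $\{v,v\gamma_1\}$.

As $\Gamma$ is connected, the edge parities of closed walks range over its whole cycle space, which has dimension $2m-m+1=m+1$. Thus $\overline K$ is the projection of the cycle space onto the $\gamma_1$-edges. The kernel of this projection is the cycle space of the $\gamma_2$-edges, which form $m/2^{k-1}$ disjoint cycles. Hence $\overline K$ has codimension $\delta=m/2^{k-1}-1$. For large $k$ we obtain $w(\Gamma)-\delta\ge\varepsilon m/200$.

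\smallskip\noindent\emph{Step 4: conclusion.}
Let $k$ be this large, and suppose that $J$ fixes a tree $t$ with $\|t\|<2^{\varepsilon m/200}$. By Lemma~\ref{lem:support}, some $\zeta_v$ fixes $t$. Conjugation by $\pi_i$ sends $\zeta_v$ to $\zeta_{\gamma_iv}$, so $J$ permutes the $\zeta_v$ transitively. Therefore $\rho$ fixes $t$.

Finally, the kernel of $SL_2(\mathbb Z/2^{k+1}\mathbb Z)\to SL_2(\mathbb Z/2^k\mathbb Z)$ has order eight, so $|R_{k+1}|\le8|R_k|$. Given $n$, take the largest $k$ with $4|R_k|\le n$. Then $m>n/32$, and the theorem holds with $c=\varepsilon/6400$.\qed
\end{proof}

\begin{remark}\label{rem:susp}
The term $\ell^G$ of Proposition~\ref{prop:real} is described by the triangular system of bindings $X_0/\ell$ and $X_i/(X_{i-1}*g_i.X_{i-1})$, for $1\le i\le\log|G|$. This system has size $O(n^2)$. So every solvable mixed problem has a solution with a quadratic description in which permutations stay suspended. Theorem~\ref{thm:two} shows that it may have no solution of subexponential size when sharing is the only means of compression.
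\end{remark}

\section{Conclusions and future work}\label{sec:conclusions}

A single fixpoint equation can always be solved in quadratic size without unnecessary symmetries. For equations whose permutations commute, polynomial shared size is enough. Two equations can already require exponential size, and for groups of class two the exponent of the shared size is $1/8$.

We have not determined the exponent for arbitrary $2$-groups, nor for groups of class two without sharing. In both cases our bounds place it between $1/8$ and $1/2$. The proof of Theorem~\ref{thm:upper} relies on all maximal subgroups on which a commutator form is trivial having the same index, and we know of no substitute for this in higher class. It would also be useful to have explicit graphs of width $m/2-o(m)$.

\end{document}
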